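# The Tradeoff Between Regret and Variance in Learning Automata With Many Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The run-to-run variability that a learning automaton must accept in order to learn quickly is studied for stationary P-model environments with $r$ actions and a known horizon $T$. All criteria are worst-case over environments. If the variance coefficient of the optimal action's choice probability may never exceed $v$, the least possible regret is proved to be $(3/2+o(1))\sqrt{rT}/v$ as $r\to\infty$ and $v\to0$, provided that $T\ge r^2$ and $v^2T/r\to\infty$. The least dispersion of the selection frequencies at regret $R$ is then shown to have a threshold at $R_c=\sqrt{rT(\ln r)/2}$, for $R\ge2\sqrt{rT}$ and $R/T$ small. Above the threshold it is of order $\sqrt T(\ln r)/R$. Below it, for large $r$, it decays exponentially in $R^2/(rT)$, with asymptotic rate one. The lower bounds apply to every learning algorithm, and they are matched by two explicit estimator automata.**

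***Index Terms*—Estimator algorithms, learning automata, minimax regret, P-model environments, variance coefficient.**

## I. Introduction

A learning automaton repeatedly draws one of $r$ actions from a probability vector, is rewarded or penalized, and revises the vector. Its speed can be measured by its regret, which is the expected number of rewards lost in $T$ iterations through not knowing the best action. The best worst-case regret is of order $\sqrt{rT}$ [1]. Since the responses are random, two runs in the same environment may behave very differently. Background on automata and on the equivalent bandit problem can be found in [2] and [3].

Thathachar and Sastry [4] based the revision of the vector on running estimates of the reward probabilities. Papadimitriou, Sklira, and Pomportsis [5] perturbed each estimate by up to $\gamma/G_i$, where $G_i$ counts the selections of the action. In their simulations the resulting $SE_{RI}$ scheme was faster than its competitors. However, the choice probability of the optimal action initially had a larger *variance coefficient*, that is, a larger ratio of standard deviation to mean. This observation raises a question about all automata: must speed be paid for in variance, and at what rate?

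Related work concerns the final selection counts. For upper-confidence-bound rules these counts concentrate around deterministic values [6], [7]. Chen and Lu [8] showed that the product of the regret and the largest standard deviation of a count is at least of order $T^{3/2}$. Wang, Ye, and Zhong [9] made this bound uniform in $r$ and approached it within a factor of order $\ln r$. The product bound has two limitations.

a) It gives neither the tradeoff for the quantity measured in [5] nor a sharp constant.

b) It does not describe the fastest automata. It will be shown that at regret $O(\sqrt{rT})$ it is too small by a factor of order $\sqrt r$.

In this paper, two tradeoffs are determined. First, suppose that the variance coefficient must be at most $v$ at every iteration and in every environment. Then the least regret is

$$\Big(\frac32+o(1)\Big)\frac{\sqrt{rT}}{v}$$

as $r\to\infty$ and $v\to0$, with $T\ge r^2$ and $v^2T/r\to\infty$ (Theorem 3).

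Second, consider the Euclidean dispersion of the selection frequencies at regret $R\ge2\sqrt{rT}$, with $R/T$ small. Its least value is of order $\sqrt T(\ln r)/R$ when $R\ge R_c=\sqrt{rT(\ln r)/2}$. For $R\le R_c$ it is $\exp\{-(1+o(1))R^2/(rT)\}$ as $r\to\infty$, $R^2/(rT)\to\infty$ and $R/T\to0$ (Theorem 6). The latter law also holds for the measure of [8] and [9]. Both regimes are attained by adding a logarithmic term to the perturbation width $\gamma/G_i$ of [5].

Section II defines the criteria and the two automata. The two tradeoffs are proved in Sections III and IV. Section V summarizes the results and their limits.

## II. SM and DE Learning Automata

An environment is a vector $d\in[0,1]^r$, where $r\ge2$. Action $a_i$ has a sequence of Bernoulli$(d_i)$ responses, all independent, which are revealed one at a time as it is selected. At iteration $t$ the automaton draws an action from a vector $P(t)=(p_1(t),\dots,p_r(t))$. This vector may depend arbitrarily on $r$, $T$, the past and internal randomization. Let $G_i^t$ and $H_i^t$ count the selections and rewards of $a_i$ in the first $t$ iterations. With $\sigma$ denoting standard deviation, define

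$$\mathrm{Reg}=\sup_d\sum_i(\max_jd_j-d_i)E\{G_i^T\},\qquad V=\sup_d\ \max_{t\le T,\ a_i\text{ optimal}}\frac{\sigma\{p_i(t)\}}{E\{p_i(t)\}},$$

$$S=\sup_d\frac1T\Big(\sum_i\sigma^2\{G_i^T\}\Big)^{1/2},\qquad S_\infty=\sup_d\max_i\frac{\sigma\{G_i^T\}}T,$$

where $0/0=0$. The quantity $TS_\infty$ is the one studied in [8] and [9]. Let $R^*(v)$ be the infimum of $\mathrm{Reg}$ over automata with $V\le v$. Let $S^*(R)$ and $S_\infty^*(R)$ be the infima of $S$ and $S_\infty$ over automata with $\mathrm{Reg}\le R$.

The *smoothed estimator* automaton (SM) plans a real number of selections for each action, in such a way that all perturbed estimates stay equal. Its perturbation is close to the $n^{-1/2}$ law of confidence-bound rules. The new element is a smoothing of the estimates which, to first order, removes all past estimation errors from the current choice probability.

Its parameters are $A>0$ and $0<\kappa\le1/200$. Assume $T>r$, and put $m=T/r$, $n_0=\lceil m^\kappa\rceil$ and

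$$\varphi(n)=\frac A{\sqrt n}\cosh\Big(\kappa\ln\frac nm\Big),\qquad w=-\frac1{\varphi'},\qquad k=w'.$$

For real $n\ge n_0$, let $\hat d_j(n)$ be the mean of the first $\lfloor(1-\kappa)n\rfloor$ responses of $a_j$. The smoothed estimate $\bar d_j$ and the perturbed estimate $u_j$ are given by

$$\bar d_j(n_0)=0,\qquad \bar d_j'=\frac1w\min\Big\{k(\hat d_j-\bar d_j),\frac12\Big\},\qquad u_j=\bar d_j+\varphi.\tag1$$

Derivatives are taken from the right. Since $u_j'\le-1/(2w)$, the $u_j$ decrease strictly and continuously from a common initial value. Hence, for each real $s\ge rn_0$, there is a unique *plan* $N(s)$ such that $\sum_jN_j(s)=s$ and all $u_j(N_j(s))$ are equal. Its coordinates increase with $s$.

STEP 0: Use the uniform vector for $t\le rn_0$.

STEP 1: At each later iteration $t$, check that $G_j^{t-1}\ge\lfloor(1-\kappa)(N_j(t-1)+1)\rfloor$ for all $j$. If the check fails, use the uniform vector from then on.

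STEP 2: Otherwise the observed responses determine $N(t)$. Draw an action from $P(t)=N(t)-N(t-1)$, record the response, and return to Step 1.

The *damped estimator* automaton (DE) has parameters $\gamma,h>0$.

STEP 0: Select each action once. Draw independent tie-breaking numbers $\omega_j$ uniformly from $(0,h/T)$.

STEP 1: At each later iteration, select the action with the largest current value of

$$\frac{H_j}{G_j}+\frac{\gamma}{G_j}-h\ln G_j+\omega_j.\tag2$$

The term $\gamma/G_j$ is the upper endpoint of the perturbation interval of [5]. Deterministic terms of this form are analyzed in [10] and [11]. A stabilizing term that decreases with the count, and a description of the final counts through the separate response sequences, appear in [9].

The proofs use the following standard facts [3], [12]. Write $\|\cdot\|_q$ for the $L^q$ norm, and $M_j(n)$ for the centered sum of the first $n$ responses of $a_j$. For either sign and all $y,z>0$,

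$$\Pr\Big[\max_{l\le n}\pm M_j(l)\ge y\Big]\le e^{-2y^2/n},\qquad \Pr[\exists n:\pm M_j(n)\ge y+zn]\le e^{-8yz}.\tag3$$

For independent centered variables and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives

$$\Big\|\sum_jX_j\Big\|_q\le C_q\Big(\sum_j\|X_j\|_q^2\Big)^{1/2}.\tag4$$

By Harris's inequality, two nondecreasing square-integrable functions of independent variables have nonnegative covariance.

## III. Proof of the Variance Coefficient Law

The law follows from a lower bound for all automata and an upper bound for SM. As in [8], the lower bound rests on the fact that sensitivity to the environment implies variance. We use this fact in its Cramér–Rao form.

*Lemma 1:* Write $d_i=(1+\sin\theta_i)/2$ with $\theta_i$ real. For every bounded function $F$ of the first $t$ iterations and the internal randomization,

$$\Big|\frac{\partial E\{F\}}{\partial\theta_i}\Big|\le\sigma\{F\}\sqrt{E\{G_i^t\}}.$$

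*Proof:* The expectation is a polynomial in $d$. For $0<d_i<1$, its derivative in $d_i$ is the covariance of $F$ with $(H_i^t-d_iG_i^t)/(d_i(1-d_i))$. This variable has mean zero and variance $E\{G_i^t\}/(d_i(1-d_i))$. Apply the Cauchy–Schwarz inequality and $|\partial d_i/\partial\theta_i|=\sqrt{d_i(1-d_i)}$. For $d_i\in\{0,1\}$ the left side vanishes. Q.E.D.

*Theorem 1:* Let $\psi=1-r^{-1/3}$. For all $r\ge2$, $T\ge1$ and $v>0$,

$$R^*(v)\ge\frac{\psi T}2\sin\Big(\min\Big\{\frac\pi2,\frac{3\psi}v\sqrt{\frac rT}\Big\}\Big).$$

*Proof:* Consider an automaton with $V\le v$. When all reward probabilities equal $1/2$, some action, say $a_1$, has $E\{G_1^T\}\le T/r$. Raise its reward probability to $(1+\sin\theta)/2$, where $0\le\theta\le\pi/2$. Put $q_t=E\{p_1(t)\}$ and $g_t=q_1+\dots+q_t=E\{G_1^t\}$.

Since $a_1$ is optimal, Lemma 1 gives $dq_t/d\theta\le vq_t\sqrt{g_{t-1}}$. Therefore

$$\frac{dg_T}{d\theta}\le v\sum_{t\le T}(g_t-g_{t-1})\sqrt{g_{t-1}}\le\frac{2v}3g_T^{3/2}.$$

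If $g_T(0)=0$, then $g_T$ vanishes identically. Otherwise integration yields

$$g_T(\theta)^{-1/2}\ge\sqrt{r/T}-v\theta/3.$$

Take $\theta$ equal to the minimum in the statement. In both cases $g_T(\theta)\le Tr^{-1/3}$, and the regret in this environment is $(T-g_T(\theta))(\sin\theta)/2$. Q.E.D.

*Theorem 2:* For every $\eta>0$ there is a $v_0>0$ such that, for all $r\ge2$, $T\ge r^2$ and $0<v\le v_0$,

$$R^*(v)\le(3/2+\eta)\sqrt{rT}/v.$$

*Proof:* Put $\kappa=\min\{\eta/10,1/200\}$ and $A=3(1+6\kappa)/(2v)$. If $m<A^2$, the uniform automaton has $V=0$ and regret at most $T<A\sqrt{rT}$. We may therefore assume $m\ge\max\{A^2,r\}$ and use SM.

The symbols $O$ and $o$ refer to $A\to\infty$. They may depend on $\kappa$ and on the order $q$ of a moment, and they are uniform in everything else. Let $a_1$ be optimal. In parts 1)–5), the plan is regarded as a function of the complete response sequences. Failure of the check in Step 1 is treated in part 6).

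*1) The functions $\varphi$, $w$ and $k$.* The function $\varphi$ is a positive combination of the powers $n^{-1/2\pm\kappa}$. Thus $nf'(n)/f(n)$ is within $\kappa$ of $-1/2$, $-3/2$ and $-5/2$ for $f=\varphi$, $-\varphi'$ and $\varphi''$, respectively. It is consequently within $\kappa$ of $3/2$ for $w$, and within $3\kappa$ of $1/2$ for $k=\varphi''/\varphi'^2$. It follows that

$$2\le k\varphi\le3(1+3\kappa),\qquad nk\le1.6w,\qquad n\le w\varphi\le3n,\tag5$$

$$\frac{w(n)}{w(\tilde n)}\le\Big(\frac{k(n)}{k(\tilde n)}\Big)^{2.9}\le1\qquad(n\le\tilde n).\tag6$$

Also $\varphi(n_0)\ge(A/4)m^{\kappa(1/2-\kappa)}$, so that $1/\varphi(n_0)=o(1/A)$.

*2) The errors of one action.* Define

$$\epsilon_j=\hat d_j-d_j,\qquad e_j=\bar d_j-d_j,\qquad Z_j=\max\Big\{\frac1{\varphi(n_0)},\ \sup_{n\ge n_0}\frac{|\epsilon_j(n)|}{\varphi(n)}\Big\}.$$

Divide $[n_0,\infty)$ into its intersections with the blocks $[2^im,2^{i+1}m]$, $i\in\mathbb Z$. By (3), the supremum of $|\epsilon_j|$ on block $i$ has $L^q$ norm $O((2^im)^{-1/2})$. On that block, $\varphi$ is at least a constant times $A2^{\kappa|i|}(2^im)^{-1/2}$. Summing over the blocks gives

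$$\|Z_j\|_q=O(1/A)\qquad\text{for every }q.\tag7$$

Moreover, (5) and $\varphi\ge A/\sqrt n$ imply, for large $A$ and all $n\ge n_0$,

$$\|k(n)\epsilon_j(n)\|_2\le v_1:=\frac{3(1+5\kappa)}{2A}.\tag8$$

Define $e_j^\circ$ by

$$w(n)e_j^\circ(n)=-w(n_0)d_j+\int_{n_0}^nk\epsilon_j.\tag9$$

Equation (1) gives $(we_j)'\le k\epsilon_j$, and (5) gives $(w\varphi)'=k\varphi-1\ge k\varphi/2$. Hence

$$e_j\le e_j^\circ,\qquad|e_j^\circ|\le2Z_j\varphi.\tag{10}$$

If $Z_j\le1/24$, then $k|\epsilon_j-e_j^\circ|\le12Z_j\le1/2$. In that case the truncation in (1) is inactive, and $e_j=e_j^\circ$ by uniqueness of the solution.

*3) Regret.* Put $\zeta=\sup_n(|\epsilon_1(n)|-\varphi(n)/4)_+$. Apply $(X-y)_+\le X(X/y)^q$ on each block, with $q\ge1/\kappa$, and sum. This gives $E\{\zeta\}=O(m^{-1/2})$.

The function $e_1+\varphi/2+\zeta$ is nonnegative at $n_0$. Wherever it is negative, we have $k(\epsilon_1-e_1)>k\varphi/4\ge1/2$, so its derivative is zero by (1). It therefore stays nonnegative, and $u_1\ge d_1-\zeta$ throughout.

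Write $N_j=N_j(T)$. Since $u_j(N_j)=u_1(N_1)$, relation (10) yields

$$\sum_j(d_1-d_j)N_j\le T\zeta+\sum_jN_j\varphi(N_j)+2\sum_jZ_jN_j\varphi(N_j).$$

The first sum on the right is at most $rm\varphi(m)=A\sqrt{rT}$, because $n\varphi(n)$ is concave. For the second, use $n\varphi(n)\le A\sqrt m\,(1+(n/m)^{2/3})$ and Hölder's inequality in the form

$$\sum_jZ_j(N_j/m)^{2/3}\le r^{2/3}\Big(\sum_jZ_j^3\Big)^{1/3}.$$

By (7), the regret of the plan is at most

$$(A+O(1))\sqrt{rT}.\tag{11}$$

*4) Expansion around a deterministic level.* For $d_1<\ell\le\varphi(n_0)$, let $K_j(\ell)$ solve $u_j(K_j(\ell))=\ell$. It is almost surely finite by (10). Put $f_j(\ell)=1/|u_j'(K_j(\ell))|$. These processes are independent for different $j$. By (1), (10) and part 1),

$$K_j(\ell)\le(1+2Z_j)^3\varphi^{-1}(\ell-d_j),\qquad f_j(\ell)\le2(1+2Z_j)^6w(\varphi^{-1}(\ell-d_j)).\tag{12}$$

By dominated convergence, $\sum_jE\{K_j(\ell)\}$ is continuous. It equals $rn_0$ at $\ell=\varphi(n_0)$. It tends to infinity as $\ell\downarrow d_1$, because $u_1>d_1$ everywhere when $Z_1\le1/24$.

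Fix a real time $s\in(rn_0,T]$, and from now on fix $\ell$ so that $\sum_jE\{K_j(\ell)\}=s$. Define

$$n_j=\varphi^{-1}(\ell-d_j),\quad w_j=w(n_j),\quad k_j=k(n_j),\quad\xi_j=k_j\epsilon_j(n_j),\quad Y_j=K_j(\ell)-E\{K_j(\ell)\}.$$

Here $n_0\le n_j\le n_1$. Put $\rho=A^{-2/3}$, and call $\delta$ *admissible* if $k_1|\delta|\le\rho$ and $\ell+\delta\le\varphi(n_0)$. Such a $\delta$ satisfies $|\delta|\le\rho\varphi(n_j)/2$ for every $j$. Let

$$\Theta_j=\sup_{\delta\text{ admissible}}\big|f_j(\ell+\delta)/w_j-1-\xi_j+k_j\delta\big|.$$

We claim that, for every $q$,

$$\|\Theta_j\|_q=o(1/A),\qquad\|Y_j\|_q=O(n_j/A),\qquad\|Y_j\|_2\le(1+o(1))v_1n_j.\tag{13}$$

By (7), the event $Z_j>\rho$ has probability smaller than every power of $1/A$. By (10) and (12), its contribution to these norms is negligible.

Suppose that $Z_j\le\rho$, and write $K=K_j(\ell+\delta)$. Then $\varphi(K)=\varphi(n_j)+\delta-e_j(K)$, so $K/n_j=1+O(\rho)$. Taylor expansion gives

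$$K-n_j=w_j(e_j(K)-\delta)+O(\rho^2n_j),\qquad \frac{w(K)}{w_j}=1+k_j(e_j(K)-\delta)+O(\rho^2).\tag{14}$$

On the other hand, (1) gives

$$f_j(\ell+\delta)=\frac{w(K)}{1-k(K)(\epsilon_j(K)-e_j(K))}.$$

The two occurrences of $e_j(K)$ cancel to first order, leaving

$$f_j(\ell+\delta)/w_j=1+k_j(\epsilon_j(K)-\delta)+O(\rho^2).$$

By (3), the oscillation of $\epsilon_j$ over $|n/n_j-1|=O(\rho)$ has $L^q$ norm $O(\sqrt{\rho n_j+1}/n_j)=o(n_j^{-1/2})$. Since $k_j=O(\sqrt{n_j}/A)$ and $\rho^2=o(1/A)$, the first claim in (13) follows.

Next, $|e_j'|\le12\rho/w$. Thus (14) with $\delta=0$ gives $K_j(\ell)-n_j=w_je_j^\circ(n_j)+O(\rho^2n_j)$. The second claim follows from (7) and (10). The third follows from (8), (9) and $w(n_0)\le3n_0/\varphi(n_0)=o(n_j/A)$.

*5) The variance coefficient.* Put

$$W=\sum_jw_j,\qquad\pi_j=\frac{w_j}W,\qquad\mu_j=\frac{k_j}{k_1},\qquad y=1-\sum_j\pi_j\mu_j,\qquad Y=\sum_jY_j.$$

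Then $0\le y<1$ and $\pi_1\ge1/r$. Relations (5) and (6) give

$$\pi_j\le\pi_1\mu_j^{2.9},\qquad k_1n_j/W\le1.6\,\pi_j/\mu_j.\tag{15}$$

By (4), (7), (13) and (15), each of

$$\sum_j\pi_j\xi_j,\qquad\sum_j\pi_j\Theta_j,\qquad k_1Y/W$$

has mean $o(1/A)$ and centered $L^{12}$ norm $O(\sqrt{\pi_1}/A)$. Hence all three are at most $\rho/4$ in absolute value, outside an event $B$ of probability $O(\pi_1^6A^{-4})$.

Outside $B$, we have $\sum_jf_j(\ell+\delta)=W(1+O(\rho))$ for all admissible $\delta$. Also $\sum_jK_j(\ell)=s+Y$, and $K_j'=-f_j$ almost everywhere. The common level of the plan at time $s$ is therefore $\ell+\delta$, with an admissible $\delta=(Y/W)(1+O(\rho))$. The constraint $\ell+\delta\le\varphi(n_0)$ holds because $s>rn_0$.

The rate $N_1'(s)$ equals $f_1/\sum_jf_j$ at this level. Consequently, outside $B$,

$$\frac{N_1'(s)}{\pi_1}-1=(1+O(\rho))L+O\Big(\rho^2+\Theta_1+\sum_j\pi_j\Theta_j\Big),$$

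where

$$L=\xi_1-\sum_j\pi_j\xi_j-yk_1Y/W.$$

On $B$ the left side is at most $1/\pi_1$ in absolute value, so $B$ contributes $o(1/A)$ to its $L^2$ norm.

The variable $L$ is a sum of independent centered contributions, one from each action. The right side of the differential equation (1) is nondecreasing in $\hat d_j$. Thus both $\xi_1$ and $Y_1$ are nondecreasing in the responses of $a_1$, and their covariance is nonnegative. By (8), (13) and (15),

$$\|L\|_2^2\le(1+o(1))v_1^2\Big[(1-\pi_1)^2+(1.6y\pi_1)^2+\sum_{j\ne1}\pi_j^2(1+1.6y/\mu_j)^2\Big].$$

By (15) and Jensen's inequality, the bracket is at most

$$1-2\pi_1+\pi_1(1+1.6y)^2\sum_j\pi_j\mu_j^{0.9}\le1-2\pi_1+\pi_1(1+1.6y)^2(1-y)^{0.9}\le1.$$

The last step holds because $(1+1.6y)^2(1-y)^{0.9}$ is largest at $y=2.3/4.64$, where it is less than $1.74$.

We conclude that $\|N_1'(s)/\pi_1-1\|_2\le(1+o(1))v_1$. Hence $\sigma\{N_1'(s)\}\le(1+o(1))v_1E\{N_1'(s)\}$ and $E\{N_1'(s)\}\ge1/(2r)$. Integrating over $s\in[t-1,t]$ and using Minkowski's inequality gives the same two bounds for $N_1(t)-N_1(t-1)$. For $t\le rn_0$ the choice probability is deterministic.

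*6) Failure of the check.* The process

$$\exp\Big\{-\kappa G_j^t+(1-e^{-\kappa})\sum_{l\le t}p_j(l)\Big\}$$

is a nonnegative supermartingale that starts at one. At the first failure, $\sum_{l\le t}p_j(l)=N_j(t)\ge n_0$ and $G_j^t<(1-\kappa)(N_j(t)+1)$ for some $j$. The exponent is then at least $\kappa^2n_0/2-\kappa$.

Failure therefore has probability at most $re^{\kappa-\kappa^2n_0/2}$, which is smaller than every power of $1/m$. Since $r,A\le m$ and $T\le m^2$, it changes the regret by $o(1)$. It changes the mean and standard deviation of $p_1(t)$ by $o(1/(Ar))$.

Thus $V\le(1+o(1))v_1\le v$ for small $v$, and (11) gives the required regret. Q.E.D.

The two bounds can now be combined.

*Theorem 3:* If $r\to\infty$, $v\to0$, $T\ge r^2$ and $v^2T/r\to\infty$, then

$$\frac{v\,R^*(v)}{\sqrt{rT}}\longrightarrow\frac32.$$

Furthermore, for all $r\ge2$, $T\ge r^2$ and $0<v\le1$, the value $R^*(v)$ is within absolute constant factors of $\min\{T,\sqrt{rT}/v\}$.

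*Proof:* Under the limiting assumptions, $\psi\to1$ and the argument of the sine in Theorem 1 tends to zero. Theorems 1 and 2 then give the limit. The uniform lower bound follows from $\psi>1/5$ and $\sin\theta\ge2\theta/\pi$. The uniform upper bound follows from Theorem 2 with $\eta=1$, the monotonicity of $R^*$, and $R^*\le T$. Q.E.D.

## IV. Proof of the Dispersion Threshold

There are two separate obstacles to a small dispersion. The automaton must respond to differences among many competing actions, and it may overlook a single good action altogether. Throughout this section, $x=R/\sqrt{rT}$, and $c,C$ denote positive absolute constants.

*Theorem 4:* Consider any automaton with $\mathrm{Reg}\le R$.

i) If $R\le cT$, then $S\ge c\sqrt T(\ln r)/R$.

ii) For every $\eta>0$ there is a $c_\eta>0$ such that $r\ge1/c_\eta$ and $R\le c_\eta T$ imply $S_\infty\ge c_\eta e^{-(1+\eta)x^2}$.

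*Proof:* i) Use the parametrization of Lemma 1, and put $q_i(\theta)=E\{G_i^T\}/T$. That lemma and the Cauchy–Schwarz inequality give

$$\sum_i|\partial q_i/\partial\theta_i|\le S\sqrt T.$$

Now let the $\theta_i$ be independent centered normal variables with variance $\alpha^2$. Integration by parts gives $E\{\sum_i\theta_iq_i\}\le\alpha^2S\sqrt T$. Since $|\sin\theta-\theta|\le|\theta|^3/6$,

$$\frac{2R}T\ge E\{\max_i\theta_i\}-\alpha^2S\sqrt T-\frac13E\{\max_i|\theta_i|^3\}.$$

The first expectation is at least $c_1\alpha\sqrt{\ln r}$ for an absolute $c_1>0$, and the last is at most $C(\alpha\sqrt{\ln r})^3$. Choose $\alpha\sqrt{\ln r}=4R/(c_1T)$. For small $R/T$ we obtain $\alpha^2S\sqrt T\ge R/T$, which is the claim.

ii) We use the standard change of measure [13]. Choose $0<\lambda<1$ with $(1+\lambda)^4\le1+\eta$. Let $\Pr_0$ refer to the environment in which all $d_i=1/2$, and let $a_1$ satisfy $E_0\{G_1^T\}\le T/r$. Let $\Pr_1$ refer to the environment in which $d_1$ is raised by $\Delta=(1+\lambda)R/T$. The regret bound implies $E_1\{G_1^T\}\ge\lambda T/2$.

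For large $r$, the event $B=\{G_1^T\le\lambda T/4\}$ has $\Pr_0[B]\ge1-4/(\lambda r)\ge1/(1+\lambda)$. For small $R/T$, the relative entropy of the first run law with respect to the second is

$$-\tfrac12E_0\{G_1^T\}\ln(1-4\Delta^2)\le2(1+\lambda)^3x^2.$$

By data processing, it is also at least $\Pr_0[B]\ln(1/\Pr_1[B])-\ln2$. Thus $\Pr_1[B]\ge\frac14e^{-2(1+\eta)x^2}$. Finally, $S_\infty\ge(\lambda/4)\sqrt{\Pr_1[B]}$. Q.E.D.

*Theorem 5:* Let $T>r$, $h\le1$ and $\beta:=8\gamma h\le1$. Then DE satisfies

$$\mathrm{Reg}\le r\gamma+hT\ln r+\frac T{8\gamma}+3r,\qquad S\le C(h^2T)^{-\beta/2}.$$

*Proof:* *1) Regret.* Let $a_1$ be optimal, and put $\zeta=\sup_n(-M_1(n)-\gamma)_+/n$. By (3), $E\{\zeta\}\le1/(8\gamma)$. Up to time $T$, the index (2) of $a_1$ is at least $d_1-\zeta-h\ln T$.

Put $n_j=G_j^T-1$. Comparing the indices at the last selection of $a_j$ gives

$$H_j^T\ge n_j\big(d_1-\zeta-h/T-h\ln(T/n_j)\big)-\gamma.$$

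This also holds for $n_j=0$, with the product read as zero. By concavity, $\sum_jn_j\ln(T/n_j)\le T\ln r+r$. Summing over $j$ and taking expectations proves the regret bound.

*2) Reduction to independent stopping times.* Since $S\le1$, we may assume that $48(h^2T)^{-\beta}\le1/2$. In particular, $h^2T\ge1$.

For a real level $\ell$, let $\tau_j$ be the first count at which the index of $a_j$ is below $\ell$. The $\tau_j$ are bounded and independent. Because $\omega_j$ has a density, $E\{\tau_j\}$ is continuous in $\ell$. It ranges from $1$ to $\infty$, so we can fix $\ell$ with $\sum_jE\{\tau_j\}=T$.

An action whose count has reached $\tau_j$ is not selected while another action's count is below $\tau_i$. Hence the run, continued beyond $T$ if necessary, passes through the count vector $(\tau_1,\dots,\tau_r)$. As counts never decrease,

$$\sum_j|G_j^T-\tau_j|=\Big|T-\sum_j\tau_j\Big|.$$

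The triangle inequality and independence now give

$$\sum_j\sigma^2\{G_j^T\}\le4\sum_j\sigma^2\{\tau_j\}.\tag{16}$$

Fix an action and omit its subscript. Define $\nu>0$ by $d+\gamma/\nu-h\ln\nu=\ell$, and put $Q=\Pr[\tau<\nu/2]$.

*3) The probability of stopping early.* We show that

$$Q\le48(h^2\nu)^{-\beta}.\tag{17}$$

Put $m_0=12/h^2$. The claim is trivial if $\nu\le2m_0$, so assume otherwise. Stopping at count $n$ requires

$$-M(n)>\gamma-\gamma n/\nu+hn\ln(\nu/n).\tag{18}$$

For $n\le m_0$, the right side is at least $\gamma+zn$, where $z=h\ln(\nu/m_0)-\gamma/\nu>0$. By (3), these counts contribute at most $e^{-8\gamma z}\le2(m_0/\nu)^\beta$.

Next let $m_i=2^im_0<\nu/2$ with $i\ge0$, and put $y=\ln(\nu/m_i)>\ln2$. For $m_i<n\le2m_i$ and $n<\nu/2$, the right side of (18) is at least $hm_iy/2$. By (3), this block contributes at most

$$e^{-h^2m_iy^2/4}=e^{-3\cdot2^iy^2}\le e^{-2^{i+1}y}\le4^{-i}e^{-y}=2^{-i}m_0/\nu.$$

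The total is at most $4(m_0/\nu)^\beta$, which proves (17).

If $Q\le1/2$, then $\nu\le4E\{\tau\}$. Together with (17) and the assumption made in part 2), this rules out $\nu>4T$. Hence $\nu\le4T$, and since $\beta\le1$,

$$h^{-2}+\nu Q\le CT(h^2T)^{-\beta}.\tag{19}$$

*4) The variance of $\tau$.* If $\nu/2\le\tau\le\nu$, then (18) gives $\nu-\tau\le2|M(\tau)|/h$. If $n=\tau-1>\nu$, the index at count $n$ is at least $\ell$, and so

$$M(n)\ge hn\ln(n/\nu)-hn/T\ge h(n-\nu)-hn/T.$$

Using $\nu\le4T$, $T\ge2$ and $h\le1$, we obtain $|\tau-\nu|\le C(|M(\tau)|+1)/h$ whenever $\tau\ge\nu/2$. Optional stopping gives $E\{M(\tau)^2\}\le E\{\tau\}/4$. Therefore

$$E\{(\tau-\nu)^2;\ \tau\ge\nu/2\}\le Ch^{-2}E\{\tau\}.$$

If $Q\le1/2$, the rest of $E\{(\tau-\nu)^2\}$ is at most $\nu^2Q\le4\nu Q\,E\{\tau\}$. If $Q>1/2$, use instead

$$\tau^2\le2\nu\tau+(\tau-\nu)^2\mathbf 1\{\tau\ge\nu/2\}$$

and $2\nu\le4\nu Q$. In both cases,

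$$\sigma^2\{\tau\}\le C(h^{-2}+\nu Q)E\{\tau\}.$$

Apply (19), sum over the actions, and use (16). Q.E.D.

The threshold now follows by tuning $\gamma$ and $h$.

*Theorem 6:* Let $r\ge2$, $2\sqrt{rT}\le R\le cT$ and $R_c=\sqrt{rT(\ln r)/2}$.

i) If $R\ge R_c$, then

$$c\,\frac{\sqrt T\ln r}R\le S^*(R)\le C\,\frac{\sqrt T\ln r}R.$$

ii) For every $\eta>0$ there is a $c_\eta>0$ such that, if $R\le R_c$, $r\ge1/c_\eta$ and $R\le c_\eta T$, then

$$c_\eta\,e^{-(1+\eta)R^2/(rT)}\le S_\infty^*(R)\le S^*(R)\le C\,e^{-(1-\eta)R^2/(rT)}.$$

*Proof:* The lower bounds are Theorem 4. For the upper bounds, assume $c\le1/12$ and run DE with

$$\beta=\min\Big\{1,\frac{2(x^2-1)}{\ln r}\Big\},\qquad h=\frac R{2T(\ln r+1/\beta)},\qquad\gamma=\frac\beta{8h}.$$

The hypotheses of Theorem 5 hold. We have $hT\ln r+T/(8\gamma)=R/2$ and

$$r\gamma=\frac{rT(\beta\ln r+1)}{4R}\le\frac R2-\frac{rT}{4R}\le\frac R2-3r.$$

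Thus $\mathrm{Reg}\le R$. Since $1/\beta\le2\ln r$, Theorem 5 also gives

$$S\le C\Lambda^\beta,\qquad\text{where }\Lambda=\frac{\sqrt T\ln r}R=\frac{\ln r}{x\sqrt r}.$$

In case i), either $\beta=1$, or else $1-\beta\le2/\ln r$ and $1/\Lambda\le\sqrt r$. In both situations $\Lambda^\beta\le e\Lambda$.

In case ii), $\beta=2(x^2-1)/\ln r$, and hence

$$\Lambda^\beta\le\exp\Big\{1-x^2\Big(1-\frac{2\ln\ln r}{\ln r}\Big)\Big\}.$$

This gives the claim for large $r$. Q.E.D.

Two consequences concern the product bound of [8] and [9].

1) Let $R=x\sqrt{rT}$ with $x\ge2$ fixed, and let $r$ and $T/r$ be large. Every automaton with regret at most $R$ has, in some environment, a count whose standard deviation is of order $T$. The product $R\cdot TS_\infty^*(R)$ is then of order $\sqrt r\,T^{3/2}$.

2) Let $R=\sqrt b\,R_c$ with $0<b\le1$ fixed, and let $r\to\infty$ and $T/(r\ln r)\to\infty$. Then this product equals $r^{(1-b)/2+o(1)}T^{3/2}$. Thus, to first order, $R_c$ is the smallest regret at which the product bound is attainable within a factor $r^{o(1)}$.

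## V. Conclusion

The exchange of variance for speed observed in [5] has a worst-case form that no learning automaton can avoid. For many actions, long horizons and small $v$, keeping the variance coefficient below $v$ costs a regret of $(3/2+o(1))\sqrt{rT}/v$, and SM attains this value. The least dispersion of the selection frequencies changes its behavior at regret $\sqrt{rT(\ln r)/2}$. The DE automaton attains the optimal exponent below this threshold and the optimal order above it.

Both automata use the horizon and are not absorbing. The criteria are worst-case, so the results do not rank the schemes of [5] in particular benchmark environments. The exact constant in Theorem 3 for a fixed number of actions is not determined here. Nor is it decided whether the factor $\ln r$, which is necessary for $S$ above the threshold, can be removed for $S_\infty$.
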